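# Quantum memory of renewal processes: a formula for the q-machine, and its near-optimality for piecewise monotone waiting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliott and Gu constructed a quantum simulator for continuous-time renewal processes, the q-machine. They proved that its memory is finite in two examples, conjectured that this is typical, and left the optimal quantum construction open. For every waiting-time density of finite mean, we determine the memory of the q-machine to within 21 bits, which gives a necessary and sufficient condition for finiteness. For densities with $m$ monotone pieces, a single integral gives the least memory of *any* quantum model to within $2\log_2m+29$ bits. The q-machine is optimal to this accuracy, and the order $\log m$ is sharp. For continuous densities on a bounded interval, we find exactly which moduli of continuity of the square root of the density guarantee finite memory. In the sense of Baire category, a typical continuous density on such an interval has no quantum model of finite memory.

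---

A simulator must remember enough of what has happened to produce what comes next. Computational mechanics turns this requirement into a measure of structure, the entropy of the smallest adequate memory [1]. Its value depends on the physics of the device, since a quantum memory can store pasts with similar futures in overlapping states [2].

The difference is greatest in continuous time. A classical predictor of a renewal process has to record the time since the last emission, which takes infinitely many bits unless the process is Poissonian [3,4]. Elliott and Gu [4] showed that their q-machine needs only finitely many for the uniform and delayed Poisson processes. A similar effect occurs for cyclic random walks [5]. They expected finiteness to persist outside pathological cases, such as arbitrarily sharp peaks.

The construction has since been extended to hidden semi-Markov processes, with numerical evidence of finite memory [6], and much has been learned about the memory dimension [7,8]. In discrete time, phases can lower the memory entropy [9]. Lower bounds on this entropy for arbitrary models have come from the excess entropy and from fidelities between futures, and these determine the optimum for some special discrete-time families [10].

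We take up both questions of Ref. [4] for renewal processes of finite mean. We first find the memory of the q-machine up to an additive constant. We then compare it with all other quantum models when the density is piecewise monotone, and finally determine how rough a density on a bounded interval may be before finite memory is lost. Examples follow, and the proofs are in the technical appendix.

**Framework.** The intervals between emissions are independent, with density $\phi$ on $(0,\infty)$. Throughout, the mean $1/\mu$ is finite. Put $\Phi(t)=\int_t^\infty\phi$ and $\psi=\sqrt\phi$. In the steady state, the time $a$ since the last emission and the time $b$ until the next have joint density $\mu\phi(a+b)$. We write the average of a function of $t=a+b$ as
$$\langle F\rangle=\mu\int_0^\infty t\,\phi(t)F(t)\,dt .$$

A *quantum model* consists of a measurable family of density operators $\rho_a$ on a separable Hilbert space and a positive operator-valued measure $B$, such that
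$$\mathrm{Tr}[\rho_aB(db)]=\frac{\phi(a+b)}{\Phi(a)}\,db$$
for almost every $a$ with $\Phi(a)>0$. Its memory is the von Neumann entropy $S(\rho)$ of $\rho=\mu\int\Phi(a)\rho_a\,da$. Let $C_{\min}$ be the infimum over all models.

Every exact stationary simulator supplies such data: $\rho_a$ is its memory state conditioned on $a$, and $B$ describes running it until it emits. Our lower bounds therefore allow mixed states, phases, dissipation and oracular information.

Our upper bounds hold for the q-machine, which is a predictive simulator [4]. Its memory states are
$$|S_a\rangle=\Phi(a)^{-1/2}\int_0^\infty\psi(a+b)|b\rangle\,db,$$
and we denote its memory by $C_q$. As observed in Ref. [8], its steady state is the square of the operator with kernel
$$K(a,b)=\sqrt\mu\,\psi(a+b).$$
The excess entropy $E$ is the mutual information of $a$ and $b$ [3], and Holevo's bound gives $E\le C_{\min}\le C_q$.

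**Memory of the q-machine.** The spectrum of $K$ is rarely available, but its entropy can be read from a Laplace transform. For $z=x+iy$ with $x>0$, define
$$\omega(z)=4\mu x^2\left|\int_0^\infty t\,\psi(t)e^{-zt}dt\right|^2,\qquad d\nu=\frac{dx\,dy}{4\pi x^2}.$$
We will see that $0\le\omega\le1$ and $\int\omega\,d\nu=1$. Put
$$W=-\int\omega\log_2\omega\;d\nu\in[0,\infty].$$

**Theorem 1.** *For every density of finite mean,*
$$W-21\le C_q\le W .$$
*In particular, $C_q$ is finite if and only if $W$ is.*

The quantity $W$ is a Wehrl entropy for the affine group [11]. The closest antecedent is Peller's theorem [12], which compares the Schatten norms of a Hankel operator with integrals of powers of $\omega$. The finiteness criterion is what that theory and its interpolated forms lead one to expect. Its comparisons lose multiplicative constants, however, while the error in Theorem 1 stays bounded as the memory grows.

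**Optimal quantum models.** We say that $\phi$ has *$m$ monotone pieces* if there are points $0=t_0<\dots<t_{m-1}<t_m=\infty$ such that $\phi$ is monotone on each $(t_i,t_{i+1})$. Jumps, unbounded peaks and heavy tails are allowed, and every unimodal density qualifies with $m\le2$. Let $\delta(t)=\min_{i<m}|t-t_i|$, and define
$$V=\left\langle\log_2\frac1{\mu\,\phi(t)\,\delta(t)^2}\right\rangle\in[-1,\infty].$$

**Theorem 2.** *If $\phi$ has finite mean and $m$ monotone pieces, then*
$$V-2\log_2m-10\;\le\;C_{\min}\;\le\;C_q\;\le\;V+19 .$$
*Hence a model of finite memory exists if and only if $V<\infty$, and*
$$C_q\le C_{\min}+2\log_2m+29 .$$
*There is also a constant $c>0$ such that, for every large $m$, some step density with at most $m$ pieces has $C_q-C_{\min}\ge c\log_2m$.*

For a unimodal density, no quantum device can save more than 31 bits over the q-machine, however large the memory is. The excess entropy cannot establish this: we show below that $C_{\min}-E$ is unbounded on unimodal densities.

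The upper bound tiles the $(a,b)$ quadrant by dyadic squares. Li and El Gamal [13] used dyadic decompositions to generate any log-concave pair of variables from shared randomness whose entropy exceeds their mutual information by at most 24 bits. For log-concave $\phi$, their result bounds $C_{\min}$ as defined here. Their shared variable is not a predictive memory, and their bound does not concern $C_q$.

**Limits of finite memory.** A density with infinitely many oscillations can be expensive even when it is nearly flat.

**Theorem 3.**

*(a) A density of finite mean has $C_q<\infty$ if $\langle\log(1+t)\rangle<\infty$ and*
$$\int_0^1D(h)\frac{dh}h<\infty,\qquad D(h)=\int_0^\infty t\,|\psi(t+h)-\psi(t)|^2dt .$$

*(b) Let $\Omega$ be continuous, concave and non-decreasing on $[0,1]$, with $\Omega(0)=0$. Consider the densities supported on $[0,1]$ that satisfy $|\psi(s)-\psi(t)|\le\Omega(|s-t|)$ there. If*
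$$\int_0^1\Omega(h)^2\frac{dh}h<\infty,$$
*all of them have $C_q<\infty$. If the integral diverges, some have $C_{\min}=\infty$, and these can be chosen uniformly as close to $\phi=1$ as desired.*

*(c) Among continuous probability densities on $[0,1]$, with the uniform metric, those with $C_{\min}=\infty$ contain a dense $G_\delta$ set.*

For moduli behaving as $(\log 1/h)^{-\alpha}$, the threshold is $\alpha=1/2$. The densities in (b) and (c) are bounded, and so have finite excess entropy $E\le\log_2(\mu\sup\phi)$. A process can thus share finitely many bits between past and future, and yet require infinite memory in every quantum model.

**Examples.** The calculations are in Appendix G.

*Log-concave densities.* If $\phi$ is log-concave with standard deviation $\sigma$, then $C_q$ and $C_{\min}$ both equal
$$\log_2\frac1{\mu\sigma}+O(1),$$
with a universal error bound. This includes both examples of Ref. [4]. For the delayed Poisson process with rest period $\tau_R$ and lifetime $\tau_L$, it gives $\log_2(1+\tau_R/\tau_L)+O(1)$.

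*Peaks and tails.* A piecewise monotone density has finite $C_q$ if its singularities are at worst integrable powers and $\langle\log\log(t+e^e)\rangle<\infty$. Two families with $\beta>1$ show where finiteness ends:
$$\phi(1+u)\propto\frac1{u\ln^\beta(1/u)}\quad(0<u<e^{-\beta}),\qquad \phi(s-e^e)\propto\frac1{s^2\ln s\,(\ln\ln s)^\beta}\quad(s>e^e).$$
In both, $C_q<\infty$ for $\beta>2$, while $C_{\min}=\infty$ for $\beta\le2$. The second family is bounded, smooth and decreasing.

*Memory beyond the excess entropy.* For $\phi(t)=\epsilon(t-1)^{\epsilon-1}$ on $(1,2)$, with $0<\epsilon<1$, all the memories are finite and
$$C_{\min}\ge E+2\log_2(1/\epsilon)-14 .$$

*Hidden semi-Markov processes.* Suppose there are finitely many transitions $e$, with dwell densities $\phi_e$ of finite mean. Let $p_e$ be the fraction of time spent waiting for $e$, and $H(p)$ the Shannon entropy of these weights. The memory $M_q$ of the machine in Ref. [6] satisfies
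$$\sum_ep_eC_q(\phi_e)\le M_q\le\sum_ep_eC_q(\phi_e)+H(p).$$
The example in that paper has uniform and exponential dwell times, so the finiteness observed there numerically follows.

**Discussion.** The expectation of Elliott and Gu holds for broad classes of densities, and Theorem 1 identifies all its exceptions among densities of finite mean. Sharp peaks, very heavy tails and fine oscillations can each rule out every quantum model of finite memory. For piecewise monotone densities, the q-machine has finite memory whenever any model does.

We have not optimised the constants, which exceed the memory of the simplest processes, and we do not identify an exact minimiser. For arbitrary densities, it remains open whether $C_{\min}<\infty$ implies $C_q<\infty$.

## Technical Appendix

Entropies, including $W$ and $V$, are now in nats unless bits are specified. For a unit vector $X$ in a tensor product, $S(X)$ is the entropy of either marginal, so $C_q=S(K)$. For a steady state with non-zero eigenvalues $\lambda_k$, we repeatedly use
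$$\Lambda(\theta)=\sum_{\lambda_k\le\theta}\lambda_k,\qquad S(\rho)=\int_0^1\Lambda(\theta)\frac{d\theta}\theta.\tag{1}$$

**A: Two tools.** The first is a form of the fact that the entanglement of a pure state equals its relative entropy of entanglement [14]. We include a proof valid in infinite dimensions.

**Lemma 1.** *Let $e_\alpha=f_\alpha\otimes g_\alpha$ be a measurable family of products of unit vectors. Suppose that $TX(\alpha)=\langle e_\alpha,X\rangle$ defines a contraction into $L^2(\nu)$, for some measure $\nu$. If $\|K\|=\|TK\|=1$ and $\omega=|TK|^2$, then $S(K)\le-\int\omega\ln\omega\,d\nu$.*

*Proof.* The hypotheses give $T^*TK=K$. Let $\rho$ be the first marginal of $K$, and let $\xi=\int\omega|f_\alpha\rangle\langle f_\alpha|\,d\nu$, a density operator. For $\theta>0$ put
$$X=((\xi+\theta)^{-1}\otimes1)K,\qquad q=\langle X,K\rangle=\mathrm{Tr}\,\rho(\xi+\theta)^{-1}.$$
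Since $|e_\alpha\rangle\langle e_\alpha|\le|f_\alpha\rangle\langle f_\alpha|\otimes1$, we have $\int(\omega+\theta)|TX|^2d\nu\le q$. Applying Cauchy–Schwarz to $q=\langle TX,TK\rangle$ gives
$$\mathrm{Tr}\,\rho(\xi+\theta)^{-1}\le\int\frac\omega{\omega+\theta}\,d\nu .$$
Subtract $(1+\theta)^{-1}$ and integrate over $\theta>0$. The result is $-\mathrm{Tr}\,\rho\ln\xi\le-\int\omega\ln\omega\,d\nu$, and the left side is at least $S(\rho)$ by Klein's inequality. ∎

Suppose finite partitions of the two variables cut $K$ into blocks $\sqrt{p_i}K_i$, with $\|K_i\|=1$. Then
$$\sum_ip_iS(K_i)\le S(K)\le\sum_ip_iS(K_i)+H(p).\tag{2}$$
The left inequality is concavity of entropy, applied on each side in turn. The right is Lemma 1 for the Schmidt product vectors of all the blocks.

The second tool purifies an arbitrary model, as is done in the study of quantum correlation complexity [15].

**Lemma 2.** *For any model, there are orthonormal sequences $(u_k)$ and $(v_k)$ in $L^2(\mathbb R_+;\ell^2)$ such that*
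$$\Psi(a,b)=\sum_k\sqrt{\lambda_k}\,u_k(a)\otimes v_k(b)$$
*satisfies $\|\Psi(a,b)\|=K(a,b)$ almost everywhere. In particular,*
$$\sum_k\lambda_k\|u_k(a)\|^2=\sum_k\lambda_k\|v_k(a)\|^2=\mu\Phi(a)\le\mu .\tag{3}$$

*Proof.* Restrict to the support of $\rho$ and use its eigenbasis. Put $\xi_a=\mu\Phi(a)\rho_a$, and let $\sqrt{\lambda_k}u_k(a)$ be the $k$th row of $\xi_a^{1/2}$. Then
$$\sqrt{\lambda_k\lambda_l}\,\langle u_l(a),u_k(a)\rangle=\langle k|\xi_a|l\rangle,$$
and integration shows that the $u_k$ are orthonormal.

Since $\mathrm{Tr}[\rho B(db)]=\mu\Phi(b)\,db$, all the measures $\langle l|B(db)|k\rangle$ have densities. These form a positive semidefinite matrix for almost every $b$. Its Cholesky factorisation gives measurable vectors with $\langle v_l(b),v_k(b)\rangle\,db=\langle l|B(db)|k\rangle$. The $v_k$ are orthonormal because $B(\mathbb R_+)=1$.

For Borel sets $I,J$, taking limits of finite sums gives
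$$\int_{I\times J}\|\Psi\|^2=\int_I\mathrm{Tr}[\xi_aB(J)]\,da=\int_{I\times J}K^2 .$$
This proves the first claim. Integrating out either variable gives (3). ∎

**B: Proof of Theorem 1.** Take the unit vectors $f_z(a)=\sqrt{2x}\,e^{-\bar za}$, and set $TX(z)=\langle f_z\otimes f_z,X\rangle$. Plancherel's theorem in $y$, followed by integration in $x$, gives
$$\int|TX|^2d\nu=\int_0^\infty\left|\int_0^tX(a,t-a)\,da\right|^2\frac{dt}t\le\|X\|^2 .$$
Equality holds when $X$ depends only on $a+b$. Since $|TK|^2=\omega$, we obtain $\omega\le1$ and $\int\omega\,d\nu=1$. Lemma 1 now gives $C_q\le W$.

For the converse we need a maximal inequality. For a unit vector $u$, put $u^*(y)=\sup_{x>0}|\int u(a)e^{-za}da|$. This is the Poisson maximal function of the Fourier transform of $u$. It is dominated by the mean of the two one-sided Hardy–Littlewood maximal functions, each of which is bounded on $L^2$ with constant 2 [16]. Hence $\int(u^*)^2dy\le8\pi$.

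Let $u_k$ be orthonormal, let $c_k\ge0$, and put $n(z)=\sum_kc_k|\langle f_z,u_k\rangle|^2$. We have $n\le2x\sum_kc_ku_k^*(y)^2$, so integrating first in $x$ yields
$$\nu\{n>s\}\le\frac4s\sum_kc_k .$$
By Bessel's inequality, replacing each $c_k$ by $(c_k-s/4)_+$ lowers $n$ by at most $s/4$. Thus $\nu\{n>s\}\le\frac{16}{3s}\sum_k(c_k-s/4)_+$. Integration against $\frac43s^{1/3}ds$ gives
$$\int n^{4/3}d\nu\le A\sum_kc_k^{4/3},\qquad A=2^{14/3}.\tag{4}$$

The kernel $K$ is real and symmetric, so $K=\sum_k\pm\sqrt{\lambda_k}\,u_k\otimes u_k$ with real orthonormal $u_k$. Put $\gamma=(3A)^3/16=27648$. For $0<\theta<1$, let $K_>$ contain the terms with $\lambda_k>\gamma\theta$, and let $p(\theta)=\int_{\omega\le\theta}\omega\,d\nu$. Splitting $K=(K-K_>)+K_>$ gives
$$p(\theta)\le\sqrt{p(\theta)\Lambda(\gamma\theta)}+\int_{\omega\le\theta}\sqrt\omega\,|TK_>|\,d\nu .$$
Also $|TK_>|\le\sum_{\lambda_k>\gamma\theta}\sqrt{\lambda_k}\,|\langle f_z,u_k\rangle|^2$. The arithmetic–geometric mean inequality, Hölder's inequality and (4) therefore imply
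$$p(\theta)\le\Lambda(\gamma\theta)+2\left[\frac1\theta\int_{\omega\le\theta}\omega^2d\nu\right]^{1/4}\left[A\theta^{1/3}\sum_{\lambda_k>\gamma\theta}\lambda_k^{2/3}\right]^{3/4}.$$

Integrate over $(0,1)$ against $d\theta/\theta$. The left side gives $W$, and the first term on the right gives $C_q+\ln\gamma$. The two brackets have integrals at most $1$ and $3A\gamma^{-1/3}$. A second use of Hölder's inequality yields
$$W\le C_q+\ln27648+4,$$
and the constant is below 21 bits. ∎

**C: Upper bound in Theorem 2.** By monotonicity, $\phi\ge\phi(t)$ on one of the intervals of length $\delta(t)$ adjoining $t$. Since $\mu\int s\phi(s)ds=1$, this gives $\mu\phi\delta^2\le2$. Thus $V$ is well defined.

On a dyadic square $Q$ of side $\ell$, the sum $t=a+b$ ranges over an interval $[t_Q,t_Q+2\ell]$. Call $Q$ *good* if $(t_Q-\ell,t_Q+3\ell)$ contains no $t_i$. Almost every point lies in a small good square, and squares with a corner at the origin are never good. The maximal good squares therefore tile the quadrant up to a null set.

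On a maximal good square, $\delta(t)\le6\ell$, because its parent is not good. Consequently,
$$r_Q:=\mu\ell^2\max_{[t_Q,t_Q+2\ell]}\phi\;\ge\;\frac{\mu\phi(t)\delta(t)^2}{36}\quad\text{on }Q.\tag{5}$$

We next bound $\sum_Qr_Q$. On a non-increasing piece $(t_i,t_{i+1})$, put $s(t)=t_i+(t-t_i)/3$. Any other piece is non-decreasing and has finite length, and there we put $s(t)=t_{i+1}-(t_{i+1}-t)/3$. Goodness and monotonicity show that the maximum in (5) is at most $\phi(s(t))$ throughout $Q$. The map $s$ sends each piece into itself, with $t\le3s$ and $dt=3\,ds$. Hence
$$\sum_Qr_Q\le\mu\int t\,\phi(s(t))\,dt\le9 .$$

On each $Q$, expand $K$ in the orthonormal cosine basis of the $b$ interval. This writes $K$ as a sum of orthogonal product vectors, with squared norms $w_{Q,n}$, $n\ge0$. For fixed $a$, the function $K(a,\cdot)$ is monotone with values in $[0,\sqrt{r_Q}/\ell]$. Integration by parts gives
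$$w_{Q,0}\le r_Q,\qquad w_{Q,n}\le\frac{2r_Q}{\pi^2n^2}\quad(n\ge1).\tag{6}$$

Lemma 1, (5) and Jensen's inequality now give
$$C_q\le\sum w_{Q,n}\ln\frac1{r_Q}+\sum w_{Q,n}\ln\frac{r_Q}{w_{Q,n}}\le V+\ln36+3\ln\sum w_{Q,n}^{2/3}r_Q^{1/3}.$$
Since $\sum_{n\ge1} n^{-4/3}\le4$, the last sum is at most $9[1+4(2/\pi^2)^{2/3}]<22$. Finally, $\log_236+3\log_222<19$. ∎

**D: Lower bound in Theorem 2.** The idea is to find regions of the quadrant on which $\Psi$ has small overlap with every product vector.

Let $U_0=\{t:\delta(t)\ge t/2\}$. For $1\le i<m$, let $U_i$ consist of the $t\in(2t_i/3,2t_i)$ whose nearest breakpoint is $t_i$. This is an interval around $t_i$, and $U_0,\dots,U_{m-1}$ partition $(0,\infty)$ up to a null set. Define
$$G(t)=\pi\sqrt\mu\,t\psi(t)\ \text{ on }U_0,\qquad G(t)=2\sqrt\mu\left|\int_{t_i}^t\psi\right|\ \text{ on }U_i\ (i\ge1).$$
For $0<\theta<1$, let $R=\{(a,b):m^2G(a+b)^2\le\theta\}$.

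We claim that the kernel $1_RK$ has operator norm at most $\sqrt\theta$. Its part with $a+b\in U_0$ is bounded by $\sqrt\theta/(m\pi(a+b))$. By Hilbert's inequality the kernel $1/(a+b)$ has norm $\pi$ [16], so this part has norm at most $\sqrt\theta/m$. Each of the other $m-1$ parts is a function of $a+b$ whose $L^1$ norm is at most $\sqrt\theta/m$, by the definition of $G$. Young's inequality gives the same bound on its operator norm, and the claim follows.

Take any model, with $\Psi$ as in Lemma 2. Put
$$p=\|1_R\Psi\|^2=\iint_RK^2,\qquad x_k=\langle u_k\otimes v_k,1_R\Psi\rangle .$$
The claim gives
$$|x_k|\le\iint_RK(a,b)\,\|u_k(a)\|\,\|v_k(b)\|\,da\,db\le\sqrt\theta .$$
Moreover $p=\sum_k\sqrt{\lambda_k}x_k$, and Bessel's inequality gives $\sum_k|x_k|^2\le p$. Therefore
$$p\le\sum_k\left(2\sqrt{\lambda_k}|x_k|-|x_k|^2\right)\le\Lambda(\theta)+\sum_{\lambda_k>\theta}\left(2\sqrt{\lambda_k\theta}-\theta\right).$$
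Integrating against $d\theta/\theta$, we obtain
$$\left\langle\ln_+\frac1{m^2G^2}\right\rangle\le S(\rho)+3 .\tag{7}$$

It remains to compare $G^2$ with $\mu\phi\delta^2$. On $U_0$ we have $tG^2/\delta^2\le4\pi^2\mu t\phi$. On $U_i$ we use Hardy's inequality, $\int_0^L(s^{-1}\int_0^sf)^2ds\le4\int_0^Lf^2$ [16], on each side of $t_i$. It gives
$$\int_{U_i}\frac{tG^2}{\delta^2}\,dt\le32\mu t_i\int_{U_i}\phi\le48\mu\int_{U_i}t\phi .$$
Thus $\langle G^2/(\mu\phi\delta^2)\rangle\le48$. By Jensen's inequality and (7),
$$V\le S(\rho)+3+2\ln m+\ln48 .$$
The constant $3+\ln48$ is below 10 bits. ∎

**E: The order $\log m$ is necessary.** We adapt Hardy and Littlewood's counterexample to the majorant property. Products of such examples were used in Ref. [17] to amplify its failure for $L^p$ norms.

Put
$$g_\eta(w)=\frac{1+w/2+\eta w^3}{\sqrt{5/4+\eta^2}},$$
and let $J(\eta)$ be the mean of $|g_\eta|^2\ln|g_\eta|^2$ over $w=e^{i\vartheta}$. At $\eta=0$, we have $\partial_\eta|g_\eta|^2=\frac45(\cos2\vartheta+2\cos3\vartheta)$. The coefficients of $\cos2\vartheta$ and $\cos3\vartheta$ in $\ln|g_0|^2$ are $-1/4$ and $1/12$. Hence $J'(0)=-1/30$, and we may fix $\eta>0$ with
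$$\Delta=J(-\eta)-J(\eta)>0 .$$

Let $N=q_1\cdots q_n$ be the product of the first $n$ primes above 3, so that $\ln N=O(n^2)$. Let $d_\pm(r)$ be the coefficient of $w^r$ in $g_{\pm\eta}$, and define unit vectors on $\mathbb Z_N$ by
$$c_\pm(j)=\prod_id_\pm(j\bmod q_i).$$
Let $f_\pm$ have period one and equal $\sqrt N\,c_\pm(j)$ on $[j/N,(j+1)/N)$. Then $f_+=|f_-|$.

On the unit square, the kernel $f_\pm(a+b)$ has squared singular values
$$|\hat c_\pm(k)|^2\,\mathrm{sinc}^2(\pi k/N),\qquad k\in\mathbb Z,$$
where the hat denotes the unitary discrete Fourier transform. Within each residue class modulo $N$, the sinc factors form a probability distribution of entropy $O(1)$. By the Chinese remainder theorem, $|\hat c_\pm|^2$ is a product distribution. Its $i$th factor has entropy $\ln q_i$ minus a Riemann sum for $J(\pm\eta)$. The entropy of this kernel is therefore
$$\ln N-nJ(\pm\eta)+o(n).\tag{8}$$

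Now let $L=n^2$ and $\psi_\pm=L^{-1/2}f_\pm1_{[0,L]}$. The unit grid cuts $K_\pm=\sqrt\mu\,\psi_\pm(a+b)$ into $L(L-1)/2$ equal multiples of the kernel above, and $L$ triangular blocks of total weight $O(1/L)$.

Cut a triangular block into $N^2$ equal square cells. On each cell the kernel is constant on either side of the antidiagonal, so the cosine estimate used for (6) bounds its normalised entropy by $O(1)$. By (2), a triangular block has entropy at most $2\ln N+O(1)$. Applying (2) to the unit grid shows that $S(K_\pm)$ is also given by (8).

Take $\phi=\psi_+^2$, so that $C_q=S(K_+)$. Replacing $\psi_+$ by $\psi_-$ in the memory states gives another model of the same process, with memory $S(K_-)$. Hence
$$C_q-C_{\min}\ge n\Delta-o(n).$$
This density has at most $2n^23^n+1$ pieces, which completes the proof of Theorem 2. ∎

**F: Proof of Theorem 3.**

*Finite memory.* Let $\mathbb E$ denote expectation under $\omega\,d\nu$. By Plancherel's theorem, $x$ has density $\langle2te^{-2xt}\rangle$. The hypothesis in (a) gives $\langle|\ln t|\rangle<\infty$, and so $\mathbb E|\ln x|<\infty$. For $h>0$, Plancherel's theorem also gives
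$$\mathbb E\cos hy=\mu\int\frac{2t(t+h)}{2t+h}\psi(t)\psi(t+h)\,dt\ge\mu\int t\,\psi(t)\psi(t+h)\,dt\ge1-\frac\mu2\big(h+D(h)\big).$$
Since $\int_0^1(1-\cos hy)\,dh/h=\ln(1+|y|)+O(1)$, it follows that $\mathbb E\ln(1+|y|)<\infty$. Gibbs' inequality, against the probability measure $2\,dx\,dy/[\pi^2(1+x^2)(1+y^2)]$, yields
$$W\le\mathbb E\ln\frac{\pi(1+x^2)(1+y^2)}{8x^2}<\infty .$$
This proves (a). The densities in (b) have $D(h)\le\Omega(h)^2+h\sup\phi$, so the first half of (b) follows.

*A test for arbitrary models.* For every model and every bounded real kernel $F$ of compact support, we claim that
$$\left|\iint FK^2\right|\le\frac\mu\theta\|F\|_{\rm op}+2\|F\|_\infty\sqrt{\Lambda(\theta)}.\tag{9}$$
Let $\Psi_>$ contain the terms of $\Psi$ with $\lambda_k>\theta$, of which there are at most $1/\theta$. The functions $K^2$ and $\|\Psi_>(a,b)\|^2$ differ by at most $2\sqrt{\Lambda(\theta)}$ in $L^1$. Summing over the retained indices, we have
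$$\|\Psi_>(a,b)\|^2=\sum_{k,l}\alpha_{kl}(a)\beta_{kl}(b),$$
where $\alpha_{kl}(a)=\sqrt{\lambda_k}\langle u_l(a),u_k(a)\rangle$ and $\beta_{kl}(b)=\sqrt{\lambda_l}\langle v_l(b),v_k(b)\rangle$. By (3), both $\sum\|\alpha_{kl}\|_2^2$ and $\sum\|\beta_{kl}\|_2^2$ are at most $\mu/\theta$. Cauchy–Schwarz now proves (9).

For $N$ a power of two, the Rudin–Shapiro signs $\varepsilon_n$ satisfy $|\sum_{n<N}\varepsilon_nw^n|\le\sqrt{2N}$ on $|w|=1$ [18]. Define
$$r_N(t)=\sqrt{2/N}\sum_{n=0}^{N-1}\varepsilon_n\cos\big(4\pi(N+n)t\big).$$
These functions have period $1/2$ and mean zero, and are orthonormal on $[0,1]$. They obey $|r_N|\le2$, and Bernstein's inequality gives $|r_N'|\le16\pi N$.

Let $F=r_N(a+b)$ on $[0,1/2]^2$, and $F=0$ elsewhere. Fourier series give $\|F\|_{\rm op}=(8N)^{-1/2}$. For $\phi$ supported on $[0,1]$, we have $\mu\ge1$ and
$$\iint FK^2=\mu\,\kappa_N(\phi),\qquad\kappa_N(\phi)=\int_0^1\min(t,1-t)\,r_N(t)\phi(t)\,dt .$$
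Thus (9) shows that, in every model,
$$\kappa_N(\phi)\ge\kappa>0\quad\Longrightarrow\quad\Lambda(\theta)\ge\frac{\kappa^2}{64}\ \text{ for all }\theta\ge\frac1{\kappa\sqrt N}.\tag{10}$$

*Divergent moduli.* Suppose the integral in (b) diverges. For large $j$, let $h_j$ be the least solution of $\Omega(h_j)=2^{-j}$. Splitting the integral at these points shows that $\sum_j4^{-j}\ln(1/h_j)=\infty$. Keep only the indices with $h_j\le2^{-8j}$, since the others contribute a finite amount. Choose a power of two $N_j\in[h_j^{-1/2},2h_j^{-1/2})$, and put
$$\phi=1+\epsilon\sum_j2^{-j}r_{N_j}\quad\text{on }[0,1].$$

Consider an increment of length $h$ in the sum. Terms with $h_j<h$ have $2^{-j}\le\Omega(h)$, and together contribute at most $8\Omega(h)$. If $h_j\ge h$, concavity gives $2^{-j}h\le h_j\Omega(h)$, so the $j$th term contributes at most $32\pi2^{-4j}\Omega(h)$. For all small $\epsilon$, therefore, $\phi$ is a density with $\phi\ge1/4$ and
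$$|\psi(s)-\psi(t)|\le|\phi(s)-\phi(t)|\le\Omega(|s-t|).$$
It tends uniformly to 1 as $\epsilon\to0$.

Periodicity and orthonormality give $\kappa_{N_j}(\phi)=\frac14\int_0^1r_{N_j}\phi\ge\epsilon2^{-j}/4$, even if some $N_j$ coincide. By (10),
$$\Lambda(\theta)\ge\frac{\epsilon^24^{-j}}{1024}\quad\text{for }\theta\ge\theta_j:=\frac{4h_j^{1/8}}\epsilon .$$
A sum of distinct powers $4^{-j}$ is at most $4/3$ times its largest term. Hence (1) gives, for every model,
$$S(\rho)\ge\frac{3\epsilon^2}{4096}\sum_j4^{-j}\ln_+\frac1{\theta_j}=\infty .$$

*Typical densities.* For a positive integer $M$, let $O_M$ be the set of continuous densities on $[0,1]$ for which there are $N$ and $\kappa>0$ with
$$\kappa_N(\phi)>\kappa,\qquad\kappa^2\ln(\kappa\sqrt N)>64M .$$
This set is open, and $C_{\min}\ge M$ on it by (1) and (10).

Strictly positive densities are dense. If $\phi_0$ is one and $\epsilon$ is small, then $\phi_0+\epsilon r_N$ is a density for every $N$. Since $r_N\to0$ weakly, $\kappa_N(\phi_0+\epsilon r_N)\to\epsilon/4$, so this density lies in $O_M$ for large $N$. Each $O_M$ is therefore dense, and Baire's theorem proves (c). ∎

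**G: Technical details for the examples.**

*Log-concave densities.* The quantity $V$ is scale invariant, so take $\sigma=1$. Log-concave densities of unit variance satisfy $\phi(t)\le Ce^{-c|t-1/\mu|}$ with universal $C,c>0$ [19]. The bound $\phi\le C$ forces $\mu\le2C$, and hence $\mu t\le1+2C|t-1/\mu|$. Since $\sup\phi\ge12^{-1/2}$, a mode lies within $O(1)$ of the mean. Take zero and this mode as breakpoints. The exponential envelope then bounds $\langle|\ln\phi|\rangle$ and $\langle|\ln\delta|\rangle$ universally, so $V=\ln(1/\mu)+O(1)$.

*Peaks and tails.* Gibbs' inequality against the density $1/[\pi t(1+\ln^2t)]$ gives
$$V\le\ln\pi+\langle\ln(1+\ln^2t)\rangle+2\langle\ln(t/\delta)\rangle,$$
which proves the sufficient condition. For the two families, substitute $v=\ln(1/u)$ and $v=\ln\ln s$ respectively. In each case $V$ is finite exactly when $\int^\infty v^{1-\beta}dv$ is.

*Memory beyond the excess entropy.* Take breakpoints 0 and 1. Then $\mu\phi\delta\le\epsilon$. Each of $a$ and $b$ lies in $[0,2]$, so in bits $E\le2+\langle\log_2\mu\phi\rangle$. It follows that $V-E\ge2\log_2(1/\epsilon)-2$, and Theorem 2 applies with $m=2$.

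*Hidden semi-Markov processes.* In the purified steady state, Eq. (B1) of Ref. [6], partition one side by the current mode and the other by the next symbol and mode. The block belonging to transition $e$ is $\sqrt{p_e}$ times the renewal kernel of $\phi_e$. The stated bounds are then (2).
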